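# Extreme Risk Measures in a Single Pass: Memory–Sample Lower Bounds for a Latent Gaussian Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a single-pass algorithm needs to estimate the Value at Risk (VaR) or Conditional Value at Risk (CVaR) of a known bounded return function to constant accuracy. The input is an unknown centered Gaussian on $\mathbb R^d$ that can only be sampled. Let $\rho$ be the tail level, put $L=\log(1/\rho)$, and fix $\epsilon\in(0,1)$. For small $\rho$ and $d\ge\rho^{-20}$, there is a return function for which every algorithm with at most $c\,dL$ bits needs $\rho^{-(1-\epsilon)}$ samples, nearly as many as crude Monte Carlo. For large $d$ and $C\log d\le L\le d$, there is one for which every algorithm with $n\le d^{1-\epsilon}L^2$ samples needs $\Omega\big(d^2L^2/((d+n)\log d)\big)$ bits. By comparison, $O(L^2)$ samples suffice with $O(d\min\{d,L^2\})$ real registers. In the second range, this determines the memory required at that sample size up to a factor $\log d$ and the word length.

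## 1 Introduction

Let $\mathbf X\in\mathbb R^d$ have law $\mathbb P$, and let $\phi:\mathbb R^d\to[0,1]$ be a return function. The upside quantile and superquantile at level $\rho$ are

$$
\mathrm{VaR}_\rho=\sup\{\gamma:\mathbb P(\phi(\mathbf X)\ge\gamma)\ge\rho\},\qquad 
\mathrm{CVaR}_\rho=\frac1\rho\int_0^\rho\mathrm{VaR}_y\,dy .
$$

When $\phi(\mathbf X)$ has a continuous law, $\mathrm{CVaR}_\rho$ is its conditional mean above $\mathrm{VaR}_\rho$. Both measures are called extreme when $\rho$ is very small.

The paper *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation*, cited below as ERM, proposes single-pass estimators whose cost per iteration is quadratic in $d$. Its Section 5 treats a latent measure, meaning that $\phi$ can be evaluated anywhere but $\mathbb P$ can only be sampled. The algorithm fits a parametric law to the stream and simulates from the fit. With Gaussian families, its state consists of $\Theta(d^2)$ numbers.

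Crude Monte Carlo needs only a few registers, but it uses order $1/\rho$ samples. We ask how far the quadratic state can be reduced before the benefit of the Gaussian model is lost.

### 1.1 Related Work

Importance sampling for quantiles and superquantiles is studied by Glynn (1996) and Bardou et al. (2009) for a known input law. Huang et al. (2024) study how uncertainty about that law affects rare-event estimates. We know of no earlier memory lower bound for the latent problem.

Memory–sample tradeoffs were developed by Shamir (2014) and Raz (2016). The closest result is that of Dagan & Shamir (2018). They show that finding a pair of Gaussian coordinates with correlation $a$, using $n$ samples and $s$ bits, requires $ns=\tilde\Omega(d^2/a^2)$ when $a$ is at most about $d^{-3}$. They leave the range of larger correlations open. In our reduction $a$ has order $(\log d)/L$, so their range corresponds to $L\gtrsim d^3$.

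Garg et al. (2026) treat sparse spikes of constant strength, with memory bounds below $d$. The preprint arXiv:2612.42591 gives superlinear bounds for Gaussian testing problems, for example $\Omega(d^{5/4})$ bits for two-component mixtures with $\Theta(d)$ samples. For parities, the effect of weak signals on memory is studied by Garg et al. (2021) and in arXiv:2612.49123.

Several ideas below have precedents. Raz (2016) replaces the posterior at a memory state by a mixture of structured laws. Lemma 4 is a Gaussian analogue of the density-restoring partition of Göös et al. (2017). Lemma 8 follows the spirit of the measure decompositions of Eldan (2018) and Austin (2018). The upper bound in Section 6 adapts the sampling argument of Klartag & Regev (2011) and serves only as a benchmark.

### 1.2 Contribution

The lower bounds hold for all single-pass algorithms, with unlimited computation and unlimited evaluations of $\phi$. Constants depend on a fixed $\epsilon\in(0,1)$.

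- **The Monte Carlo exponent (Theorem 1).** For small $\rho$ and $d\ge\rho^{-20}$, an algorithm with at most $cL$ bits per coordinate needs $\rho^{-(1-\epsilon)}$ samples in the worst case. The exponent $1$ is optimal.
- **The tradeoff (Theorem 2).** For large $d$, $C\log d\le L\le d$ and $n\le d^{1-\epsilon}L^2$, the worst-case memory is at least $c\,d^2L^2/((d+n)\log d)$ bits. For $\sqrt d\le L\le d$ and $n=O(L^2)$, this is $\Omega(d^2/\log d)$.

Both proofs hide a spike in the covariance. A spike in a uniformly random direction is undetectable at the sample sizes considered. A spike from a known dictionary of polynomial size, however, changes the extreme quantile of a suitable $\phi$. We show that small memory produces only a small family of posteriors. A random dictionary is then indistinguishable from the whole sphere, simultaneously for all algorithms with small memory.

### 1.3 Paper Outline

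Section 2 defines the model and reduces estimation to spike detection. Section 3 passes from the sphere to a dictionary. Sections 4 and 5 prove the lower bounds, and Section 6 gives the benchmark algorithm. Two calculations are deferred to the Appendix.

### 1.4 Summary of Notation

The uniform probability measure on $S^{d-1}$ is $\sigma$, and $\sigma h=\int h\,d\sigma$. The standard Gaussian measure on $\mathbb R^d$ is $\mathbb G$. We write $\mathbb P_0,\mathbb E_0$ when the data are standard Gaussian, and $\bar\Phi$ for the normal tail. The mass of a measure $\mu$ is $|\mu|$. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The density of $\mathcal N(0,I+R)$ with respect to $\mathbb G$ is $\Lambda_R$. Clipping to $[-K,K]$ is written $[\cdot]_K$. Logarithms are natural, and $d$ is always sufficiently large in terms of the fixed constants.

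## 2 Background

An **$(n,s)$-algorithm** knows $\phi$ and $\rho$ and reads independent samples $Z_1,\dots,Z_n$. From a fixed state $M_0$, it draws $M_t\in\{0,1\}^s$ from an arbitrary Markov kernel $\pi_t(\cdot\mid M_{t-1},Z_t)$. Its output is a possibly randomized function of $M_n$. This includes Algorithm 3 of ERM at any finite precision.

An estimate of CVaR is **$\eta$-accurate** if its error is at most $\eta$. An estimate of VaR is $\eta$-accurate if it lies in $[\mathrm{VaR}_{(1+\eta)\rho}-\eta,\ \mathrm{VaR}_{(1-\eta)\rho}+\eta]$. Fix either risk measure. An algorithm **succeeds** on a family of laws if, under each of them, its output is $\frac13$-accurate with probability at least $\frac23$.

For $a>0$ and $v\in S^{d-1}$, let $\mathbb P_v=\mathcal N(0,I+avv^\top)$. Its density with respect to $\mathbb P_0$ is

$$
\ell_v(z)=(1+a)^{-1/2}\exp\big(b\langle v,z\rangle^2/2\big),\qquad b=\frac a{1+a}.
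$$

A dictionary $V=(v_1,\dots,v_N)$ has empirical measure $\sigma_V$ and defines the family $\mathcal P_V=\{\mathbb P_0,\mathbb P_{v_1},\dots,\mathbb P_{v_N}\}$. For a given algorithm, put $p_t(m,v)=\mathbb P_v(M_t=m)$ and $p_t^0(m)=\mathbb P_0(M_t=m)$. The norm $\|\cdot\|_1$ sums over $m$.

**Lemma 1.** *Let $\rho<1/4$, let $\bar\Phi(z)=2\rho$, and suppose $20N<e^{az^2/2}$. There is a Lipschitz $\phi:\mathbb R^d\to(0,1)$, an increasing function of $\max_i\langle v_i,x\rangle$, such that every algorithm succeeding on $\mathcal P_V$ has $\|\sigma_Vp_n-p_n^0\|_1\ge2/3$.*

*Proof.* Choose $a'<a$ with $20N\le e^{a'z^2/2}$. Let $\psi$ be the logistic function, shifted and scaled so that $\psi(z\sqrt{1+a'})=0.1$ and $\psi(z\sqrt{1+a})=0.9$. Set $\phi(x)=\psi(\max_i\langle v_i,x\rangle)$.

We have $\mathbb P_{v_i}(\phi\ge0.9)\ge2\rho$. Since $e^{y^2/2}\bar\Phi(y)$ decreases in $y$,

$$
\mathbb P_0(\phi\ge0.1)\le 2\rho Ne^{-a'z^2/2}\le\rho/10 .
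$$

Thus $\mathrm{VaR}_{4\rho/3}$ and $\mathrm{CVaR}_\rho$ are at least $0.9$ under each $\mathbb P_{v_i}$. Under $\mathbb P_0$, both $\mathrm{VaR}_{2\rho/3}$ and $\mathrm{CVaR}_\rho$ are at most $0.2$. The output therefore exceeds $0.55$ with probability at least $2/3$ in the first case and at most $1/3$ in the second. $\square$

Note that $z^2/2=(1-o(1))L$ as $\rho\to0$. We also use the following standard facts.

**(F1)** $\Pr(\chi^2_m>y)\le2^{m/2}e^{-y/4}$. For a standard Gaussian $d\times t$ matrix $Z$, the spectrum of $ZZ^\top$ lies in $[(\sqrt t-\sqrt d-y)_+^2,(\sqrt t+\sqrt d+y)^2]$ with probability at least $1-2e^{-y^2/2}$ (Davidson & Szarek, 2001).

**(F2)** A centered $\tau$-Lipschitz function $h$ satisfies $\mathbb E_0e^{h}\le e^{\tau^2/2}$. Also $\mathbb E_0\exp(\mathrm{dist}(Z,A)^2/4)\le1/\mathbb P_0(A)$ (Maurey, 1991).

**(F3)** A polynomial of degree $2j$ satisfies $\|q\|_{L^4(\mathbb G)}\le3^j\|q\|_{L^2(\mathbb G)}$. If $X,X'$ are $r$-correlated copies of a centered Gaussian vector, then $\Pr(X,X'\in A)\le\Pr(X\in A)^{2/(1+|r|)}$. Both are forms of hypercontractivity (Janson, 1997).

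**(F4)** $\int\Lambda_R\Lambda_{R'}\,d\mathbb G=\det(I-RR')^{-1/2}$ when $\|R\|,\|R'\|<1$. Consequently, if $D=S'^{-1/2}(S-S')S'^{-1/2}$ has $\|D\|\le1/2$, then $1+\chi^2(\mathcal N(0,S)\,\|\,\mathcal N(0,S'))\le\exp\|D\|_F^2$.

## 3 Reduction to a Finite Dictionary

Let $\mathcal F$ be a finite set of Borel functions on $S^{d-1}$ that contains the constant $1$. Call an algorithm **$(\mathcal F,\delta)$-regular** if, for each $t\le n$, there are weights $\alpha_t(m,f)\ge0$ of total sum at most $2$ such that

$$
g_t(m,v)=\sum_{f\in\mathcal F}\alpha_t(m,f)f(v)\quad\text{satisfies}\quad\sigma\|p_t-g_t\|_1\le\delta .
$$

This condition controls only an average over the sphere, whereas the algorithm may be designed for a particular dictionary. The next lemma closes that gap. It is the only place where the single pass is used.

**Lemma 2.** *Let $a\le\log d$, $0<\delta\le1$, $1\le K\le\delta e^{d/2}$ and $K_1\ge1$. Put $U_f(v)=\mathbb E_0(|f(v)|\ell_v(Z)-K)_+$. Suppose every $f\in\mathcal F$ satisfies*

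$$
|f|\le K,\qquad\sigma|f|\le K_1,\qquad\sigma U_f\le\delta .
$$

*If $N\ge CKK_1^2\delta^{-2}(\log|\mathcal F|+d^2)$, with $C$ absolute, then some dictionary of size $N$ satisfies*

$$
\|\sigma_Vp_n-\sigma p_n\|_1\le29n\delta
$$

*for every $(\mathcal F,\delta)$-regular algorithm.*

*Proof.* If $|z|\le d$, round $z$ to a point $\hat z$ of an $e^{-d}$-net of that ball. Otherwise put $\hat z=0$. There are at most $e^{2d^2}$ values of $\hat z$. On the ball, rounding changes $\log\ell_v$ by at most $de^{-d}$. Together with (F1), this gives

$$
\mathbb E_0|\ell_v(Z)-\ell_v(\hat Z)|\le e^{-d/2}\quad\text{for all }v. \tag{1}
$$

Let $\mathcal G$ consist of the functions $f$, $U_f$ and $v\mapsto[f(v)\ell_v(\hat z)]_K$, over all $f$ and $\hat z$. Since $U_f\le|f|$, all are bounded by $K$. Let $\|\cdot\|_*$ be the norm on their span whose unit ball is the absolutely convex hull of $\{g/(1+\sigma|g|):g\in\mathcal G\}$.

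Draw $v_1,\dots,v_N$ independently from $\sigma$. Each generator of the unit ball is bounded by $K$ and has second moment at most $K$. By Bernstein's maximal inequality, the Rademacher average of the generators, and hence of the ball, is at most

$$
\mathfrak R=\sqrt{2K\log(2|\mathcal G|)/N}+K\log(2|\mathcal G|)/N .
$$

Symmetrization and contraction (Ledoux & Talagrand, 1991) bound the expected suprema of $|(\sigma_V-\sigma)h|$ and $|(\sigma_V-\sigma)|h||$ over the ball by $2\mathfrak R$ and $4\mathfrak R$. We may therefore fix $V$ such that

$$
\big|(\sigma_V-\sigma)h\big|,\ \big|(\sigma_V-\sigma)|h|\big|\le\delta\|h\|_*/K_1\quad\text{for all }h\text{ in the span}. \tag{2}
$$

Now take any regular algorithm, with $g_0=p_0$. Let $T_t^v$ be its transition operator under $\mathbb P_v$. It contracts $\|\cdot\|_1$, and $p_t=T_t^vp_{t-1}$. Define

$$
\tilde g_t(m',v)=\sum_{m,f}\alpha_{t-1}(m,f)\,\mathbb E_0\Big[\pi_t(m'\mid m,Z)\,[f(v)\ell_v(\hat Z)]_K\Big],\qquad 
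U_t=\sum_{m,f}\alpha_{t-1}(m,f)U_f .
$$

By (1), for every $v$,

$$
\|T_t^vg_{t-1}-\tilde g_t\|_1\le U_t+2\delta. \tag{3}
$$

Since $\sigma U_t\le2\delta$, regularity at times $t-1$ and $t$ gives $\sigma\|g_t-\tilde g_t\|_1\le6\delta$. From the definitions and $\mathbb E_0\ell_v(\hat Z)\le2$,

$$
\sum_m\|g_t(m,\cdot)\|_*\le4K_1,\qquad\sum_m\|\tilde g_t(m,\cdot)\|_*\le6K_1,\qquad\|U_t\|_*\le4K_1 .
$$

Applying (2) to each state separately gives $\sigma_V\|g_t-\tilde g_t\|_1\le16\delta$. It also gives $\sigma_VU_t\le6\delta$. By (3), for every $v$,

$$
\|p_t-g_t\|_1\le\|p_{t-1}-g_{t-1}\|_1+U_t+2\delta+\|g_t-\tilde g_t\|_1 .
$$

Hence $\sigma_V\|p_n-g_n\|_1\le24n\delta$. Finally, $\|\sigma_Vg_n-\sigma g_n\|_1\le4\delta$ by (2), and $\|\sigma g_n-\sigma p_n\|_1\le\delta$. $\square$

## 4 Lower Bound at the Monte Carlo Rate

### 4.1 Approximation Error Bounds

In this subsection, $a\le\log d$ and $t\le d^{1/20}$. Let $Z$ be the matrix with columns $Z_1,\dots,Z_t$, and put $u=s+d$.

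**Lemma 3.** *Let $Z$, $g\in\mathbb R^t$ and $\xi\in\mathbb R^d$ be independent standard Gaussians, and set*

$$
y=\sqrt{a/d}\,Zg,\qquad x=\xi+y .
$$

*The law of $(x/|x|,Z)$ is within $L^1$ distance $d^{-1/4}$ of the law of $(v,Z)$ in which $v\sim\sigma$ and the columns are drawn from $\mathbb P_v$.*

*Proof.* Consider an intermediate model in which $x\sim\mathbb G$ and $Z=\Xi+\sqrt{a/d}\,xg^\top$, with $\Xi$ standard Gaussian.

Given $x$, its columns differ from $\mathbb P_{x/|x|}$ only in their variance along $x$. The ratio of the two variances lies between $1$ and $w=|x|^2/d$. The KL divergence from the spiked model is therefore at most

$$
\tfrac t2\mathbb E(w-1-\log w)\le\tfrac t2\mathbb E(1/w-1)=t/(d-2).
$$

Next, condition on $g$ and put $r=\sqrt{a/d}\,|g|$. The $d$ pairs $(x_i,(Zg)_i/|g|)$ are independent. In the intermediate model and in the model of the statement, their covariances are respectively

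$$
\begin{pmatrix}1&r\\r&1+r^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+r^2&r\\r&1\end{pmatrix}.
$$

The remaining components of $Z$ are independent standard Gaussians in both. Each pair contributes divergence $r^4/2$, for an expected total of $a^2t(t+2)/(2d)$. Pinsker's inequality, applied twice, proves the claim. $\square$

**Lemma 4.** *Every measure $\mu\le\mathbb P_0$ on $d\times t$ matrices is the sum of a measure of mass less than $e^{-u}$ and finitely many positive multiples of probability measures $\nu$. Each $\nu$ has a subspace $H$, with orthogonal projection $P_H$, such that*

$$
\nu\big(|Z^\top w|^2>\sqrt d\big)\le e^{-\sqrt d/10}\quad\text{for all unit }w\perp H,\qquad 
\nu\big(\|P_HZ\|_F^2>16u\big)\le e^{-u}.
$$

*Proof.* Suppose $|\mu|\ge e^{-u}$, and write $A_w=\{|Z^\top w|^2>\sqrt d\}$. Take the largest $r\ge0$ for which some orthonormal $w_1,\dots,w_r$ satisfy

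$$
\mu(A)\ge e^{-r\sqrt d/10}|\mu|,\qquad A=\textstyle\bigcap_iA_{w_i}.
$$

Let $H$ be their span, and let $\nu$ be $\mu$ conditioned on $A$. Maximality gives the first inequality.

By (F1) and independence, $\mathbb P_0(A)\le e^{-r\sqrt d/5}$. It follows that $r\sqrt d\le10u$, so $\mu(A)\ge e^{-2u}$ and $rt\le u$. Under $\mathbb P_0$, the variable $\|P_HZ\|_F^2$ is $\chi^2_{rt}$. The second probability is thus at most $e^{2u}2^{u/2}e^{-4u}\le e^{-u}$.

Remove $\mu|_A$ and repeat. Each step removes mass at least $e^{-2u}$, so the process ends. $\square$

Let $f_\Gamma$ be the $\sigma$-density of the direction of an $\mathcal N(0,I+\Gamma)$ vector. By Lemma 3, storing $k$ samples gives approximately the posterior $f_\Gamma$, where $\Gamma$ has $k$ eigenvalues near $a$. An arbitrary state of $s$ bits obeys the same norm and trace bounds with $k=O(1+s/d)$.

**Proposition 1.** *Fix $\beta\in(0,1)$, let $k\ge16u/d$, and put*

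$$
\mathcal K=\{\Gamma:\ 0\preceq\Gamma\preceq(1+\beta)aI,\ \operatorname{tr}\Gamma\le ak\}.
$$

*There are measures $\alpha_m$ on $\mathcal K$, of total mass at most $1$, such that*

$$
\sum_m\sigma\Big|p_t(m,\cdot)-\int f_\Gamma\,d\alpha_m(\Gamma)\Big|\le d^{-1/11}.
$$

*Proof.* Pass to the model of Lemma 3. Apply Lemma 4 to each measure

$$
\mu_m(dZ)=\Pr(M_t=m\mid Z)\,\mathbb I_{\{\|Z\|^2\le(1+\beta)d\}}\,\mathbb P_0(dZ).
$$

The norm restriction and the $2^s$ remainders discard mass exponentially small in $d$.

Fix a component $(\nu,H)$ and draw $Z\sim\nu$. We claim that the laws of $\xi+y$ and $\xi+P_Hy$ are at $L^1$ distance $O(\sqrt{\log d}\,d^{-1/10})$.

By (F1), we may condition on $|g|^2\le2d^{1/20}$ at negligible cost. Then $\mathbb Ey=0$ and $|y|^2\le Y:=4ad^{1/20}$. Let $y'$ be an independent copy, and write $y_\perp=y-P_Hy$. Apply the first inequality of Lemma 4 in the direction of $y'_\perp$. It gives

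$$
|\langle y_\perp,y'_\perp\rangle|\le Yd^{-1/4}
$$

outside an event of probability at most $e^{-\sqrt d/10}$.

Put $e_y(x)=\exp(\langle x,y\rangle-|y|^2/2)$. The two laws have $\mathbb G$-densities $F=\mathbb Ee_y$ and $F_H=\mathbb Ee_{P_Hy}$, and $F_H\ge e^{-Y/2}$ by Jensen's inequality. Integrate first over $H^\perp$, then split according to the exceptional event:

$$
\int\frac{F^2}{F_H}\,d\mathbb G
=\int\frac{\mathbb E\big[e_{P_Hy}\,e_{P_Hy'}\,e^{\langle y_\perp,y'_\perp\rangle}\big]}{F_H}\,d\mathbb G
\le e^{Yd^{-1/4}}+e^{3Y/2-\sqrt d/10}.
$$

The $\chi^2$ divergence is thus $O(d^{-1/5}\log d)$, which proves the claim.

Without the conditioning on $g$, the vector $\xi+P_Hy$ given $Z$ has law $\mathcal N(0,I+\Gamma)$, where $\Gamma=(a/d)P_HZZ^\top P_H$. By Lemma 4, $\Gamma\in\mathcal K$ except with $\nu$-probability $e^{-u}$. Discard this event, pass to directions, and sum over the components. $\square$

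### 4.2 Sample Complexity

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c,\rho_0>0$ with the following property. If $\rho\le\rho_0$ and $d\ge\rho^{-20}$, there is a Lipschitz $\phi:\mathbb R^d\to(0,1)$ such that every $(n,s)$-algorithm succeeding on all centered Gaussians satisfies*

$$
s>c\,d\log(1/\rho)\qquad\text{or}\qquad n>\rho^{-(1-\epsilon)}.
$$

*Proof.* Set $\beta=\epsilon/10$, $c=\beta^2/16$, and

$$
a=\frac{5\log d}{\beta L},\quad k=2\beta^2L-1,\quad K=\rho^{-(1-2\beta)a},\quad N=\lfloor Kd^5\rfloor,\quad\delta=2\rho^{1-\epsilon/2}.
$$

Suppose $s\le cdL$ and $n\le\rho^{-(1-\epsilon)}$. For small $\rho$, we have $a\le\log d$, $n\le d^{1/20}$ and $k\ge16u/d$. Proposition 1 therefore applies at every time.

Let $\mathcal F$ consist of $\min(f_\Gamma,K)$, for $\Gamma$ in a $d^{-1}$-net of $\mathcal K$ in Frobenius norm that contains $0$. Then $\log|\mathcal F|\le d^3$. By (F4), moving to the net changes $f_\Gamma$ by at most $2/d$ in $L^1(\sigma)$.

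To bound the clipping error, take $\theta=(1-2\beta)/a$. The eigenvalues $\lambda_i$ of $\Gamma\in\mathcal K$ satisfy $\theta\lambda_i\le1-\beta$. Jensen's inequality and a Gaussian integral give

$$
\sigma f_\Gamma^{1+\theta}\le\int\Lambda_\Gamma^{1+\theta}\,d\mathbb G
=\prod_i(1+\lambda_i)^{-\theta/2}(1-\theta\lambda_i)^{-1/2}\le e^{k/(2\beta)}.
$$

In the same way, $\mathbb E_0\ell_v^{1+\theta}\le e^{1/(2\beta)}$. Hence

$$
\sigma\,\mathbb E_0(f_\Gamma\ell_v-K)_+\le K^{-\theta}e^{(k+1)/(2\beta)}=\rho^{(1-2\beta)^2-\beta}\le\delta/2 .
$$

By Jensen's inequality, this also bounds $\sigma(f_\Gamma-K)_+$. Since $d^{-1/11}+2/d\le\delta/2$, the algorithm is $(\mathcal F,\delta)$-regular.

Lemma 2 applies with $K_1=1$, because $K$ is polynomial in $d$ and $\delta^{-2}\le d^{1/10}$. Its dictionary does not depend on the algorithm. Lemma 3 gives $\|\sigma p_n-p_n^0\|_1\le d^{-1/4}$, so

$$
\|\sigma_Vp_n-p_n^0\|_1\le58\rho^{\epsilon/2}+d^{-1/4}<2/3 .
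$$

Finally, $N\le\rho^{-(1-\beta)a}$ and $z^2/2\ge(1-\beta/2)L$, which give $20N<e^{az^2/2}$. The algorithm fails for the function of Lemma 1. $\square$

## 5 Memory–Sample Tradeoff

Quadratic memory bounds require weak spikes and streams longer than $d$, which Section 4 does not cover. Fix $\epsilon\in(0,1)$, and put $u=s+d$ and $\tau=10a\sqrt{d+n}/d$.

**Assumption (A):** $a\le a_0$ for a small absolute constant $a_0$, and

$$
n\le d^3,\qquad na^2\le d^{1-\epsilon},\qquad100\tau^2u\le\log d .
$$

For $t\le n$, let $\bar\ell(Z)=\int\prod_{i\le t}\ell_v(Z_i)\,d\sigma(v)$. For independent $v,v'\sim\sigma$, the even moments of $\sqrt d\langle v,v'\rangle$ are at most the Gaussian ones. Thus (F4) gives

$$
\mathbb E_0\bar\ell^{\,2}=\mathbb E(1-a^2\langle v,v'\rangle^2)^{-t/2}\le\mathbb Ee^{na^2\langle v,v'\rangle^2}\le(1-2d^{-\epsilon})^{-1/2}. \tag{4}
$$

### 5.1 Approximation Error Bounds

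Assume (A) throughout this subsection, and write $\|\cdot\|_2$ for the norm of $L^2(\mathbb G)$. Consider the linear map sending each monomial $x^\alpha$ to the Hermite polynomial $He_\alpha(x)$. Let $W_j(R)$ be the image of $(x^\top Rx/2)^j/j!$, which lies in the Hermite space of degree $2j$. The image of multiplication is the Wick product $\diamond$.

The image of $\langle T,x^{\otimes m}\rangle$ has squared norm $m!\|\operatorname{Sym}T\|^2$ (Janson, 1997). Hence, for Hermite degrees $2i,2j$ and for independent copies $R,R'$,

$$
\|p\diamond q\|_2\le2^{i+j}\|p\|_2\|q\|_2,\qquad\|\mathbb EW_j(R)\|_2^2\le\mathbb E\langle R,R'\rangle^j. \tag{5}
$$

For $\|R\|<1$, the Hermite generating function gives $\Lambda_R=\sum_jW_j(R)$, both in $L^2$ and locally uniformly. By (F4), as power series,

$$
\sum_j\zeta^j\int W_j(R)W_j(R')\,d\mathbb G=\det(I-\zeta RR')^{-1/2}. \tag{6}
$$

For a function $q$ on $\mathbb R^d$, write $q^\flat(v)=q(\sqrt d\,v)$.

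**Lemma 5.** *(i) A polynomial of degree at most $2j$ satisfies $\|q^\flat\|_{L^2(\sigma)}\le C(j+1)\|q\|_2$.*

*(ii) If $\operatorname{tr}R=0$ and $\|R\|\le r$, the rotation average of $W_j(R)$ has norm at most $(4r)^j$.*

*Proof.* See the Appendix. $\square$

By Lemma 5, we can fix an absolute $r_0\le1/48$ such that $\sigma\Lambda_R^\flat\in[\frac12,\frac32]$ whenever $\operatorname{tr}R=0$ and $\|R\|\le r_0$.

**Lemma 6.** *For $t\le n$, there is a map $Z\mapsto R(Z)$ into the traceless symmetric matrices of operator norm at most $r_0$. It is $\tau$-Lipschitz in Frobenius norm and satisfies $R(OZ)=OR(Z)O^\top$ for orthogonal $O$. On a set $\mathcal T$ with $\mathbb P_0(\mathcal T)\ge1-2e^{-d/2}$,*

$$
\|R\|_F\le20a\sqrt n,\qquad\prod_{i\le t}\ell_v(Z_i)=c(Z)\Lambda_R^\flat(v)\ \text{ for all }v,\qquad 0<c(Z)\le2\bar\ell(Z).
$$

*Proof.* See the Appendix. $\square$

Rotation invariance and zero trace imply $\mathbb E_0R=0$. The next lemma controls the high degrees of a posterior, and the one after it controls the low degrees.

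**Lemma 7.** *Every probability measure $\mu\le e^u\mathbb P_0$ satisfies $\|\mathbb E_\mu W_j(R)\|_2\le4d\,2^{-j}$ for all $j$.*

*Proof.* Let $q$ have norm $1$ in the Hermite space of degree $2j$, and put $Q(Z)=\int q^2\Lambda_{6R(Z)}\,d\mathbb G$. Lemma 5(ii) gives $\|\mathbb E_0\Lambda_{6R}\|_2\le2$, so (F3) gives $\mathbb E_0Q\le2\cdot9^j$. The set $A=\{Q\le4\cdot9^j\}$ therefore has probability at least $1/2$.

Apply Cauchy–Schwarz under $\mathcal N(0,I+6R(Z'))$, with $Z'\in A$. The matrix $D$ in (F4) has $\|D\|\le2/7$ and $\|D\|_F\le7\tau\|Z-Z'\|_F$. Taking the infimum over $Z'$,

$$
6^j\Big|\int qW_j(R)\,d\mathbb G\Big|=\Big|\int q\Lambda_{6R}\,d\mathbb G\Big|\le2\cdot3^j\exp\big(25\tau^2\operatorname{dist}(Z,A)^2\big).
$$

Since $100\tau^2\le1$, Jensen's inequality and (F2) bound the $\mu$-mean of the exponential by $(2e^u)^{100\tau^2}\le2d$. Take the supremum over $q$. $\square$

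**Lemma 8.** *Every probability measure $\mu\le e^u\mathbb P_0$ has a tilt $\nu\propto e^{\langle\Theta_*,R\rangle}\mu$, with $\tau^2\|\Theta_*\|_F^2\le2u$, whose mean $\bar R=\mathbb E_\nu R$ satisfies*

$$
\|\bar R\|_F^2\le8\tau^2u,\qquad\mathbb E_\nu e^{\langle\Theta,R-\bar R\rangle}\le e^{\tau^2\|\Theta\|_F^2}\quad\text{for all }\Theta. \tag{7}
$$

*Proof.* Let $\Psi(\Theta)=\log\mathbb E_\mu e^{\langle\Theta,R\rangle}-\tau^2\|\Theta\|_F^2$. Then $\Psi(0)=0$, and (F2) gives $\Psi(\Theta)\le u-\tau^2\|\Theta\|_F^2/2$. So $\Psi$ has a maximizer $\Theta_*$ of the stated size. Stationarity gives $\bar R=2\tau^2\Theta_*$. The inequality $\Psi(\Theta_*+\Theta)\le\Psi(\Theta_*)$ is the second part of (7). $\square$

**Proposition 2.** *Let $l_0=\lceil50/\epsilon\rceil$. There is a class $\mathcal F$, depending only on $d$ and $\epsilon$, such that every algorithm satisfying (A) is $(\mathcal F,d^{-5})$-regular. It has $\log|\mathcal F|\le d^{2l_0+1}$, and its members satisfy $|f|\le d^{11}$ and $\sigma f^2\le d^4$.*

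*Proof.* **Step 1: Decomposition.** Fix $t$ and define

$$
\mu_m(dZ)=\Pr(M_t=m\mid Z)\,c(Z)\,\mathbb I_{\mathcal T\cap\{\bar\ell\le d^6\}}\,\mathbb P_0(dZ).
$$

Then $\mu_m\le2d^6\mathbb P_0$ and $\sum_m|\mu_m|\le2$. Replacing $p_t(m,\cdot)$ by $\int\Lambda_R^\flat\,d\mu_m$ has total $L^1(\sigma)$ error equal to the integral of $\bar\ell$ over the discarded set. By (4), this is at most $3d^{-6}$.

Call a submeasure of $\mu_m$ *heavy* if its mass is at least $2d^6e^{-u}$. Its normalization is then at most $e^u\mathbb P_0$. While the remainder is heavy, subtract the largest possible multiple of its tilt from Lemma 8. Since $R$ and $\Theta_*$ are bounded, each step removes at least a fixed fraction of the remaining mass. The process therefore ends.

Discard the remainder, and also discard the sum of the extracted components if that sum is not heavy. Over all $m$, this costs at most $6d^62^se^{-u}\le6d^6e^{-d}$.

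Let $J=\lceil20\log d\rceil$. Apply Lemmas 7 and 5(i) to each retained sum. They allow us to replace $\Lambda_R$ by $\sum_{j\le J}W_j(R)$ at total cost $O(d^{-7})$.

**Step 2: One component.** Let $\nu$ be an extracted component, and put $\Delta=R-\bar R$. The binomial theorem gives

$$
\sum_{j\le J}\mathbb E_\nu W_j(R)=\sum_{i+l\le J}W_i(\bar R)\diamond\mathbb E_\nu W_l(\Delta). \tag{8}
$$

Use (6) with $\zeta=16$, and then (7) and (A), to obtain

$$
\|W_i(\bar R)\|_2\le4^{-i}e^{8\|\bar R\|_F^2}\le4^{-i}d .
$$

An independent copy $\Delta'$ has $\|\Delta'\|_F\le40a\sqrt n$, and (A) gives $\tau a\sqrt n\le Cd^{-\epsilon/2}$. Conditioning on $\Delta'$ in (7) yields

$$
\mathbb E|\langle\Delta,\Delta'\rangle|^l\le(C\sqrt l\,d^{-\epsilon/2})^l .
$$

By (5), it follows that $2^l\|\mathbb E_\nu W_l(\Delta)\|_2\le d^{-\epsilon l/5}$ for $l\le J$. The $(i,l)$ term of (8) thus has norm at most $2^{-i}d^{1-\epsilon l/5}$. The terms with $l>l_0$ contribute at most $4d^{-9}$, and the others at most $4d$.

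**Step 3: A finite net.** The retained part of (8) belongs to the set $\mathcal Q$ of polynomials of norm at most $4d$ that have the form

$$
\sum_{l\le l_0}\ \sum_{i\le J-l}W_i(A)\diamond q_l .
$$

Here $\|A\|\le1$, and $q_l$ has Hermite degree $2l$ and norm at most $1$. This representation has $O(l_0d^{2l_0})$ parameters. By (5), it is Lipschitz in them with constant $d^{O(J)}$. So $\mathcal Q$ contains a $d^{-9}$-net of logarithmic size $O(l_0d^{2l_0}\log^2d)$.

Let $\mathcal F$ consist of $1$ and the functions $[q^\flat]_{d^{11}}$, for $q$ in this net. By Lemma 5(i), $\sigma(q^\flat)^2\le d^4$, so clipping costs at most $d^{-7}$. The same lemma transfers the other errors of Steps 2 and 3 to the sphere. All errors together are at most $3d^{-6}+O(d^{-7})\le d^{-5}$. $\square$

### 5.2 Memory Complexity

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. If $d\ge C$ and $C\log d\le L\le d$, there is a Lipschitz $\phi:\mathbb R^d\to(0,1)$ such that every $(n,s)$-algorithm that succeeds on $\{\mathcal N(0,\Sigma):I\preceq\Sigma\preceq2I\}$ and has $n\le d^{1-\epsilon}L^2$ satisfies*

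$$
s\ \ge\ c\,\frac{L^2}{\log d}\cdot\frac{d^2}{d+n}.
$$

*Proof.* Use Proposition 2 with $\epsilon/2$ in place of $\epsilon$. Set

$$
N=d^{2l_0+27},\qquad a=\frac{4\log N}{L}.
$$

For large $C$, we have $a\le a_0$, $n\le d^3$ and $na^2\le d^{1-\epsilon/2}$.

Lemma 2 applies with $K=d^{11}$, $K_1=d^2$ and $\delta=d^{-5}$, because

$$
\sigma U_f\le\sigma f^2\cdot\mathbb E_0\ell_v^2/K\le2d^{-7}.
$$

Its dictionary does not depend on $n$ or $s$. Since $z^2\ge L$, we have $e^{az^2/2}\ge N^2>20N$. Take $\phi$ from Lemma 1.

If $100\tau^2(s+d)\le\log d$, then Proposition 2, Lemma 2 and (4) give

$$
\|\sigma_Vp_n-p_n^0\|_1\le29d^{-2}+O(d^{-\epsilon/4})<2/3,
$$

and the algorithm fails. A successful algorithm therefore has $100\tau^2(s+d)>\log d$. As $\tau^2d=O(1)$, this forces $s\ge(\log d)/(200\tau^2)$. Substituting $\tau$ and $a$ gives the bound. $\square$

**Corollary 1.** *There is an absolute $c>0$ such that the following holds for small $\rho$. Suppose that, for every $d$ and every Lipschitz $\phi:\mathbb R^d\to[0,1]$, some $(n,kd)$-algorithm succeeds on all centered Gaussians. Then*

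$$
\log(n+L)\ge c\min\{L,\ L^2/k\}.
$$

*Proof.* Take $\epsilon=1/2$ and $d=\lceil n+L\rceil^2$. Either $C\log d>L$, or Theorem 2 applies and gives $k\ge cL^2/(2\log d)$. $\square$

## 6 Estimation Algorithm with Latent Measure

The following benchmark uses the fact that $\sum_iw_iZ_i$ has the input law for every unit vector $w$.

---

**Algorithm 1** [Quantile and superquantile estimation with $k$ stored samples]

1. Set $G=\lceil2/\eta\rceil$, $\Upsilon=\min\{2e^{2L^2/k},1/\rho\}$ and $T=\lceil48G\Upsilon/\eta^2\rceil$.
2. For each of $T$ successive batches $Z_1,\dots,Z_k$ and each $0\le j\le G$, compute $Y_j=\Pr_w\big(\phi(\sum_iw_iZ_i)\ge j/G\big)$, with $w$ uniform on $S^{k-1}$. Maintain the batch averages $\hat p_j$.
3. Return $\widehat{\mathrm{VaR}}=\max\{j/G:\hat p_j\ge\rho\}$ and $\widehat{\mathrm{CVaR}}=G^{-1}\sum_{j\ge1}\min\{1,\hat p_j/\rho\}$.

---

**Theorem 3.** *Let $\rho,\eta\in(0,1/2)$ and let $k\ge1$ be an integer. For every Borel $\phi:\mathbb R^d\to[0,1]$ and every centered Gaussian input, both outputs are $\eta$-accurate with probability at least $2/3$. The algorithm reads*

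$$
O\big(\eta^{-3}k\min\{e^{2L^2/k},1/\rho\}\big)
$$

*samples, and it retains $O(d\min\{k,d\}+1/\eta)$ real numbers between samples.*

*Proof.* Put $p_j=\mathbb P(\phi\ge j/G)$ and $q_j=\max\{p_j,\rho\}$, so that $\mathbb EY_j=p_j$. For independent $w,w'$, the two combinations are $r$-correlated, where $r=\langle w,w'\rangle$ satisfies $\mathbb Ee^{\lambda r}\le e^{\lambda^2/(2k)}$. By (F3),

$$
\mathbb EY_j^2\le\mathbb Eq_j^{2/(1+|r|)}\le q_j^2\,\mathbb E\rho^{-2|r|/(1+|r|)}\le q_j^2\Upsilon .
$$

Chebyshev's inequality and a union bound give $|\hat p_j-p_j|\le\eta q_j/4$ for all $j$, with probability at least $2/3$.

On this event, $\hat p_j\ge\rho$ implies $p_j\ge(1-\eta)\rho$, and $p_j\ge(1+\eta)\rho$ implies $\hat p_j\ge\rho$. This proves the claim for VaR. For CVaR, use

$$
\mathrm{CVaR}_\rho=\int_0^1\min\{1,\mathbb P(\phi\ge\gamma)/\rho\}\,d\gamma .
$$

The grid contributes error at most $1/G\le\eta/2$, and estimation contributes at most $\eta/4$.

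Finally, $Y_j$ depends on the batch only through $\sum_iZ_iZ_i^\top$. One may store either this matrix or the batch. $\square$

**Remark.** Fix $\eta=1/3$.

- With $k=1$, the algorithm reads $O(1/\rho)$ samples. It then needs only a few counters between samples, so the exponent in Theorem 1 is optimal.
- With $k=\lceil L^2\rceil$, it reads $O(L^2)$ samples and retains $O(d\min\{d,L^2\})$ numbers. At that sample size and for $C\log d\le L\le d$, Theorem 2 requires $\Omega(d\min\{d,L^2\}/\log d)$ bits.
- For intermediate $k$, its exponent has the form found in Corollary 1, with $k$ counting real numbers rather than bits per coordinate.

## 7 Conclusion

In the worst case, a Gaussian model saves samples in extreme risk estimation only if the algorithm has enough memory to use it. For small $\rho$ and $d\ge\rho^{-20}$, a state of $o(dL)$ bits leaves the Monte Carlo exponent unchanged. For $\sqrt d\le L\le d$, a quadratic state of the kind kept by ERM is necessary, up to a logarithm, to succeed with $O(L^2)$ samples. For $C\log d\le L\le\sqrt d$, the state can be reduced to $O(dL^2)$ numbers at that sample size, but not below $\Omega(dL^2/\log d)$ bits.

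The lower bounds count bits and the upper bound counts real numbers. We have not closed this gap or removed the factor $\log d$. The dictionaries are obtained at random, the exponent $20$ is not optimized, and the argument covers only one pass.

## Appendix

**Proof of Lemma 5:**

(i) Expansion in Legendre polynomials shows that a univariate polynomial of degree at most $2j$ satisfies

$$
p(\sqrt d)^2\le(2j+1)^2\int_{\sqrt d}^{\sqrt d+1}p(y)^2\,dy .
$$

By Stirling's formula, the density of $|x|$ under $\mathbb G$ is bounded below on this interval by an absolute constant. Apply the inequality to $p(y)=q(yv)$ and integrate over $v$.

(ii) Take $j\ge1$. The rotation-invariant elements of the Hermite space of degree $2j$ are the multiples of $W_j(I)$. Averaging over rotations is the orthogonal projection onto this line. By (6), for $d\ge6$,

$$
\|W_j(I)\|_2^2=\binom{d/2+j-1}{j}\ge\Big(\frac{d+j}{3j}\Big)^j .
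$$

Also by (6), $\int W_j(R)W_j(I)\,d\mathbb G$ is the coefficient of $\zeta^j$ in $\det(I-\zeta R)^{-1/2}$. On the circle $|\zeta|r=\frac12\sqrt{j/(d+j)}$, the condition $\operatorname{tr}R=0$ gives

$$
|\det(I-\zeta R)^{-1/2}|\le e^{d|\zeta|^2r^2/2}\le e^{j/8}.
$$

Cauchy's estimate bounds the coefficient by $(2re^{1/8})^j((d+j)/j)^{j/2}$. The projection thus has norm at most $(2\sqrt3e^{1/8}r)^j\le(4r)^j$. $\square$

**Proof of Lemma 6:**

Let $B$ be symmetric with $\|B\|\le r_0/3$. There is a unique $\lambda>\lambda_{\max}(B)$ for which $S=(\lambda I-B)^{-1}$ has trace $d$. Put $\mathcal R(B)=S-I$, so that $\mathcal R(0)=0$.

The eigenvalues of $\lambda I-B$ span an interval of length at most $2r_0/3$ that contains $1$. Hence $\|\mathcal R(B)\|\le r_0$. For two such matrices, $\operatorname{tr}(S-S')=0$ gives

$$
\langle S-S',B-B'\rangle=\langle S-S',S'^{-1}-S^{-1}\rangle=\|S^{-1/2}(S-S')S'^{-1/2}\|_F^2\ge\tfrac12\|S-S'\|_F^2 .
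$$

So $\mathcal R$ is $2$-Lipschitz in Frobenius norm.

Define $R(Z)$ in four steps:

1. Project $Z$ onto $\{\|Z\|\le\sqrt t+2\sqrt d\}$.
2. Form $B=\frac bd(ZZ^\top-tI)$.
3. Project $B$ onto $\{\|B\|\le r_0/3\}$.
4. Apply $\mathcal R$.

Both projections are taken in Frobenius norm onto convex sets, so they are $1$-Lipschitz. Every step commutes with rotations. The total Lipschitz constant is at most $4a(\sqrt n+2\sqrt d)/d\le\tau$.

Let $\mathcal T$ be the spectral event in (F1) with $y=\sqrt d$. On $\mathcal T$,

$$
\|B\|\le4a(1+\sqrt{t/d})\le r_0/3,
$$

provided $a_0$ is small and $d$ is large. Neither projection then has any effect.

If $t\ge d$, this bound gives $\|B\|_F\le8a\sqrt t$. If $t<d$, the matrix $ZZ^\top$ has rank at most $t$, so $\|B\|_F\le\frac ad(9d\sqrt t+t\sqrt d)\le10a\sqrt t$. In both cases $\|R\|_F\le20a\sqrt n$.

As functions of the unit vector $v$, both $\prod_i\ell_v(Z_i)$ and $\Lambda_R^\flat(v)$ are positive multiples of $\exp(d\,v^\top Bv/2)$. Their ratio is therefore $c(Z)=\bar\ell(Z)/\sigma\Lambda_R^\flat\le2\bar\ell(Z)$. $\square$
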